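\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\begin{frontmatter}
\title{A Short Regret Analysis of Generalized Low-Rank Tensor Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the regret bound that Yi, Yang, Tang,
Liu and Wang state for their tensor bandits algorithm G-LowTESTR, keeping their
assumptions, estimator and tuning. Whenever the bound is non-trivial, the
exploration sample is larger than the ambient dimension, so the loss is strongly
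convex in the ordinary sense. We compare the estimation error with the solution
of a quadratic problem that is an odd function of the noise. Symmetry makes this
solution small in spectral norm, and one convexity inequality controls the
difference. No restricted set, decomposability lemma or local restricted strong
convexity is needed. The argument also avoids an incorrect gradient estimate in
the original proof, and it requires no information on the singular value gap of
the actions.
\end{abstract}
\begin{keyword}
Low-rank contextual bandits \sep Generalized linear tensor learning \sep
Transformed t-SVD \sep Regret analysis
\end{keyword}
\end{frontmatter}

\section{Introduction}
A bandits learner sees only the reward of the action it takes, and must weigh
the value of information against immediate gain. In drug recommendation and
online advertising, an action combines objects of several kinds, and the
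response need not be linear in their features. \cite{yi} model such an action by
a $d_1\times d_2\times d_3$ tensor, and its reward by a generalized linear model
whose parameter has tubal rank $r$. Their algorithm, G-LowTESTR, estimates the
singular subspaces of the parameter by nuclear norm penalized likelihood, and
then runs an optimistic policy adapted to these subspaces.

Their main result, Theorem 2, bounds the regret by a multiple of $\sqrt T$. Its
proof passes through a Frobenius error bound for the estimator, and most of the
effort goes into verifying local restricted strong convexity (LRSC). We prove
the theorem without either step.

\subsection{A motivating example}\label{sec:example}
The usual analysis of a penalized estimator requires the penalty to dominate the
spectral norm of the gradient at the true parameter. The penalty $\lambda_n$ of
G-LowTESTR can be much smaller than that. Let $d_1=d_2=d_3=q\to\infty$ and, in
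the notation of Sections \ref{sec:model} and \ref{sec:alg}, let $r=a=\ell=1$.
Take $n=q^6$ actions uniform on the unit sphere, the identity link and standard
Gaussian noise. The following statements hold with probability tending to one.

The top singular values of the $q$ slices of each action agree to first order,
so $\gamma\le1/2$ and $\lambda_n^2=O(\log q/(nq^3))$. The negative gradient $g$
satisfies $\|g\|_F^2\sim1/n$ and has $q^2$ singular values, so
$\|g\|_\op^2\ge1/(2nq^2)\gg\lambda_n^2$. This contradicts Lemma 5 of \cite{yi}.
Moreover, the penalty contributes at most $q\lambda_n=o(\|g\|_F)$ to the
optimality condition, so the squared Frobenius error has order $q^6/n$, whereas
their Corollary 1 asserts $O(q^4\log q/n)$. The regret bound is nevertheless
true, because this error is spread over many directions and barely moves the
leading singular subspaces.

\subsection{Contributions}
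Two questions guide the paper.
\begin{itemize}
\item Does the regret bound hold for G-LowTESTR as it was tuned?
\item Can it be proved without the theory of restricted strong convexity?
\end{itemize}
Both answers are positive.

\subsubsection{Analytical paradigm}
As a function of the error $A=W-W^*$, the penalty is $\|W^*+A\|_*$. In the
analysis, we replace it by the even function $\|A\|_*$ and replace the loss by a
quadratic. The minimizer becomes an odd Lipschitz function of the noise, and so
has the spectral norm of a centered sub-Gaussian matrix, whatever the penalty
level. The replacement costs little because $W^*$ has low rank.

\subsubsection{Theoretical implications}
The decomposability lemma, the restricted set, the localization by Bregman
divergences and the two-step verification of LRSC all disappear. The one added
tool is a Lindeberg replacement lemma, which we prove. We also analyze the second
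stage directly, instead of quoting a regret theorem for it. Only textbook
inequalities are used without proof.

\subsubsection{Practical implications}
The tuning involves numbers $a$ and $\gamma$ that are meant to describe the
spectrum of the actions. Our proof works for any values of them. A user may
therefore take $a=1$ and $\gamma=0$, which gives the smallest bound.

\subsection{Organization of the paper}
Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} fixes
the model. Section \ref{sec:alg} describes the algorithm and states the results,
and Section \ref{sec:end} concludes. Standard tools and all proofs follow in the
appendices.

\section{Related work}\label{sec:related}
For matrix bandits, the scheme of exploring a subspace and then refining is due
to \cite{jun}. \cite{lu} combined it with nuclear norm regression, and
\cite{kang} designed the second stage LowGLM-UCB for generalized linear rewards.
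\cite{jang} observed that a spectral norm error bound saves a factor $\sqrt r$
in the regret. They obtained such a bound with a new estimator, which \cite{lee}
extended to generalized linear models. The LRSC analysis of the penalized
likelihood estimator for matrices appears in \cite{fan}.

For tensors, \cite{shi} treat linear rewards under Tucker decomposition.
\cite{li} obtain regret of order $T^{2/3}$ for general regularizers, with a
penalty that dominates the gradient. \cite{liu} allow unknown links when the
candidate actions are drawn afresh from a known density. These papers study other
algorithms, and we know of no argument for the present theorem besides that of
its authors. Our comments refer to the arXiv text of \cite{yi}; we have not
examined its journal version.

Our proof uses the observation of \cite{jang}, but leaves the estimator
unchanged. Several other ingredients have earlier sources. \cite{bk} approximate
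a penalized estimator by a penalized quadratic problem; our additional step is to
move the center of the penalty so that the problem becomes symmetric. Lipschitz
dependence on the noise is used by \cite{bt}, and the large error caused by a
small penalty is studied by \cite{bellec}. Lemma \ref{lem:clt} adapts the
replacement scheme of \cite{zhai} to exponential moments. The projection
inequality in the proof of Corollary \ref{cor:sub} is due to \cite{luo}. The
second stage follows \cite{filippi}, \cite{abbasi} and \cite{kang}.

\section{The generalized low-rank tensor contextual bandits model}\label{sec:model}
Fix a transform $L$ with $LL^\top=L^\top L=\ell I$. For a tensor
$\mathcal A\in\mathbb R^{d_1\times d_2\times d_3}$, let $\bar{\mathcal A}$ be the
block diagonal matrix formed by the frontal slices of $\mathcal A\times_3L$. We
identify $\mathcal A$ with $A=\bar{\mathcal A}/\sqrt\ell$, whose blocks we write
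as $A^{(1)},\dots,A^{(d_3)}$. This identification preserves inner products. The
transformed t-SVD becomes the SVD of each block, the tubal rank is the largest
rank of a block, and the tensor nuclear norm is $\|A\|_*/\sqrt\ell$. From now on
we work in this Euclidean space of block diagonal matrices.

In round $t$ the learner picks $X_t$ from an arm set $\mathbb X$. Given the past
and $X_t$, the reward $y_t$ has density
\[
h(y)\exp\big\{[y\ip{X_t}{W^*}-b(\ip{X_t}{W^*})]/\phi\big\},
\]
where $W^*$ has tubal rank $r$. With $\mu=b'$, the noise
$z_t=y_t-\mu(\ip{X_t}{W^*})$ has conditional mean zero and conditional variance
$\phi\mu'(\ip{X_t}{W^*})$. If $X^*$ is the best arm, the regret is
\[
R_T=\sum_{t=1}^T\big[\mu(\ip{X^*}{W^*})-\mu(\ip{X_t}{W^*})\big].
\]
We put
\[
d=d_1+d_2,\qquad p=d_1d_2d_3,\qquad s=rd_3,\qquad k=s(d-r).
\]
The assumptions are those of \cite{yi}. In them, $X$ is drawn from the
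exploration distribution $\pi$ on $\mathbb X$, and $X\otimes X$ is the operator
$A\mapsto\ip XAX$.

\begin{assumption}[Boundedness]\label{a1}
$\|W^*\|_F\le1$, and every arm has Frobenius norm at most $1$.
\end{assumption}
\begin{assumption}[Sub-Gaussian action features]\label{a2}
$\|\ip XA\|_{\psi_2}\le c_0\|A\|_F/\sqrt p$ for all $A$, where $c_0$ is a constant.
\end{assumption}
\begin{assumption}[Hessian]\label{a3}
$H:=\E[\mu'(\ip X{W^*})\,X\otimes X]\succeq I/p$.
\end{assumption}
\begin{assumption}[Link function]\label{a4}
$0<m\le\mu'\le M$ on $\mathbb R$, and $|\mu''(x)|\le1/|x|$ for $|x|>1$.
\end{assumption}

Since a log-partition function is smooth, $K:=\sup|\mu''|$ is finite. We write
$\sigma_0$ for a sub-Gaussian parameter of the noise, so that conditionally
$\E e^{uz_t}\le e^{\sigma_0^2u^2/2}$ for all $u$. Taylor's formula for $b$ shows
that $\sigma_0^2=\phi M$ is always valid.

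\section{The algorithm and its guarantee}\label{sec:alg}
Fix $\delta\in(0,1/2)$. Constants, including those hidden in $\lesssim$, may
depend on $m,M,K,\phi,\sigma_0,c_0$, on the tuning constants $\lambda$ and $C_3$
below, and polynomially on $\log(1/\delta)$. They depend on nothing else.

\subsection{The G-LowTESTR algorithm}
Let $\omega_{\min}>0$ be the smallest of the $s$ singular values of
$\bar{\mathcal W}^*$ in its skinny t-SVD, and let
$\omega=\omega_{\min}/\sqrt\ell$. Thus each block of $W^*$ has $r$ nonzero
singular values, all at least $\omega$. Let $a\in(0,1]$, $\gamma\in[0,1)$ and
$d_3\ge2$, so that the exploration length below is finite and positive. In
\cite{yi}, $\gamma$ is the relative gap between the first and the
$\lceil ard_3\rceil$-th singular values of an action; here it is arbitrary. Set
\[
Q=\frac{\ell\,d^3d_3\log d_3}{a(1-\gamma)^2\omega_{\min}^2},\qquad
\iota=\log\Big(1+\frac{mT}{k\lambda}\Big).
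\]
With positive constants $\lambda$, $C_3$ and $C_0$, the tuning of \cite{yi} reads
\begin{equation}\label{eq:tuning}
\begin{gathered}
n=T_1=\big\lceil\sqrt{QT}\big\rceil,\qquad
\lambda_n^2=\frac{C_3\,\ell\log d_3}{arnd_3^2\min\{d_1,d_2\}(1-\gamma)^2},\\
\lambda_\perp=\frac{mT}{k\iota},\qquad B_\perp=\frac{C_0Q}{n}.
\end{gathered}
\end{equation}

\subsubsection{Explore the low-rank subspace}
The first $n$ actions are drawn independently from $\pi$. With
$\nu=\lambda_n/\sqrt\ell$, the learner computes
\[
\widehat W\in\arg\min_W\big\{\cL(W)+\nu\|W\|_*\big\},\qquad
\cL(W)=\frac1n\sum_{t\le n}\big[b(\ip{X_t}W)-y_t\ip{X_t}W\big].
\]
The regret bound to be proved is $\widetilde O(n)$, and a round costs at most
$2M$. We may therefore assume that
\begin{equation}\label{eq:long}
T\ge\Gamma n,\qquad \Gamma:=C_*\log^2(2T),
\end{equation}
for a large constant $C_*$. In this regime the error splits into a part that is
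small in spectral norm and a part that is small in Frobenius norm.

\begin{theorem}[Decomposition of the error]\label{thm:dec}
Let $\varepsilon^2=\omega^2Q/n$. Under Assumptions \ref{a1}--\ref{a4} and
\eqref{eq:long}, with probability at least $1-\delta$,
\[
\widehat W-W^*=D+E,\qquad \|D\|_\op\lesssim\varepsilon,\qquad
\|E\|_F^2\lesssim\sqrt s\,\varepsilon^2 .
\]
\end{theorem}

Let $P_j$ and $P_j'$ project onto the orthogonal complements of the $r$ leading
left and right singular vectors of $\widehat W^{(j)}$, and define
$(\Pi A)^{(j)}=P_jA^{(j)}P_j'$. Then $\Pi$ is an orthogonal projection whose
kernel has dimension $k$. The next corollary says that $W^*$ almost lies in this
kernel.

\begin{corollary}\label{cor:sub}
On the event of Theorem \ref{thm:dec}, $\|\Pi W^*\|_F\lesssim Q/n$.
\end{corollary}

\subsubsection{Generalized linear contextual bandits with refined subspace}
G-LowTESTR now rotates the coordinates so that $\ker\Pi$ comes first, and runs
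LowGLM-UCB. The rotation is an isometry, so we can describe this stage without
coordinates. For $t>n$ let
\[
\Lambda=\lambda(I-\Pi)+\lambda_\perp\Pi,\qquad
V_t=\frac\Lambda m+\sum_{i<t}X_i\otimes X_i,
\]
\[
\beta_t=k\log\Big(1+\frac{mt}{k\lambda}\Big)+\frac{mt}{\lambda_\perp}+2\log\frac2\delta,
\qquad
\alpha_t=\frac Mm\Big(\sigma_0\sqrt{\beta_t}+\sqrt{m\lambda}+\sqrt{m\lambda_\perp}\,B_\perp\Big).
\]
The learner finds $\widehat\theta_t$ and chooses $X_t$ according to
\begin{gather}
\sum_{i<t}\big[\mu(\ip{X_i}{\widehat\theta_t})-y_i\big]X_i+\Lambda\widehat\theta_t=0,
\label{eq:mle}\\
X_t\in\arg\max_{X\in\mathbb X}
\big\{\mu(\ip X{\widehat\theta_t})+\alpha_t\|X\|_{V_t^{-1}}\big\}.\label{eq:ucb}
\end{gather}
The sums include the exploration rounds.

\subsection{Regret analysis}
\begin{theorem}[Regret of G-LowTESTR; Theorem 2 of \citealp{yi}]\label{thm:main}
Let Assumptions \ref{a1}--\ref{a4} hold, and run G-LowTESTR with the tuning
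\eqref{eq:tuning}, where $\lambda,C_3>0$ are arbitrary and $C_0$ is a sufficiently
large constant. For every $T$, with probability at least $1-2\delta$,
\[
R_T\lesssim\sqrt{QT}\log^2(2T)
=\widetilde O\left(\frac{(d_1+d_2)^{3/2}\sqrt{d_3\ell T}}
{\sqrt a\,(1-\gamma)\,\omega_{\min}}\right).
\]
\end{theorem}

\begin{remark}
Three conventions of \cite{yi} have been made explicit. First, they specify
$B_\perp$ up to a constant and absorb $\log(1/\delta)$ into constants, as we do.
Second, $\bar{\mathcal W}^*$ is rank deficient, and its ``smallest singular
value'' means that of the skinny t-SVD, as the proof of their Corollary 2
requires. Third, $\alpha_t$ is the radius of \cite{kang}, which they print in the
normalization $\sigma_0=1$.
\end{remark}

\begin{remark}
If $H$ is a multiple of the identity, the matrix $D$ in our proof is a multiple
of the soft-thresholded gradient, and Lemma \ref{lem:clt} can be skipped. This
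always happens for the identity link, where $\operatorname{tr}H\le1$ forces
$H=I/p$.
\end{remark}

\section{Conclusion and future work}\label{sec:end}
The regret bound of G-LowTESTR follows from ordinary strong convexity and a
symmetry argument, even though its penalty may lie below the noise level. Like
the original statement, ours assumes $m\le\mu'\le M$ on the whole line. The
logistic and Poisson links satisfy such bounds only on compact sets, and we leave
a localized version to future work.

\appendix
\section{Notations and preliminaries}
We write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values, $|\cdot|$ for
the Euclidean norm, $\|A\|_V^2=\ip A{VA}$, and $G$ for a standard Gaussian vector
in dimension $p$. We use four standard facts.

\begin{itemize}
\item[(F1)] If $F$ is $\kappa$-Lipschitz, then
$\E e^{u(F(G)-\E F(G))}\le e^{u^2\kappa^2/2}$ for all $u$
\citep[Theorem 5.5]{blm}.

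\item[(F2)] Let $Y_1,\dots,Y_n$ be i.i.d.\ in dimension $p$, with
$\|\ip{Y_1}v\|_{\psi_2}\le\kappa|v|$ for all $v$, and let $0<u\le n-p$. With
probability at least $1-2e^{-u}$, the operator $\frac1n\sum_tY_t\otimes Y_t$ is
within $C\kappa^2\sqrt{(p+u)/n}$ of its mean in spectral norm, where $C$ is
absolute \citep[Remark 5.40]{vershynin}.

\item[(F3)] If a random $d_1\times d_2$ matrix $B$ satisfies
$\E e^{\ip AB}\le e^{\kappa^2\|A\|_F^2/2}$ for all $A$, then
$\E\exp(\|B\|_\op^2/(16\kappa^2))\le2\cdot9^d$. Indeed, $\|B\|_\op$ is at most
twice the maximum of $|u^\top Bv|$ over at most $9^d$ pairs from $1/4$-nets of
the unit spheres, and $\E\exp((u^\top Bv)^2/(4\kappa^2))\le2$ for each pair.

\item[(F4)] Mirsky's inequality gives
$\|A+B\|_*\ge\sum_i|\sigma_i(A)-\sigma_i(B)|$. Weyl's inequality gives
$\sigma_{r+i}(A+B)\le\sigma_i(B)$ when $\operatorname{rank}A\le r$. For $q\ge1$
and any $j$, $(\sum_{i\le j}\sigma_i(A)^q)^{1/q}$ is a unitarily invariant norm
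\citep{bhatia}.
\end{itemize}
For the Fourier transform the blocks are complex. The proofs are the same, with
the real part of the trace inner product and with $9^{2d}$ in (F3).

We also record the arithmetic of the tuning. Assumption \ref{a1} gives
$s\omega^2\le1$, so $Q\ge d^3d_3^2r\log2$. As $d\ge2r$ and $d^2\ge4d_1d_2$, we get
\begin{equation}\label{eq:Q}
Q\ge k^2,\qquad Q\ge p^2/d\ge p.
\end{equation}
Under \eqref{eq:long} we have $n^2\ge QT\ge Q\Gamma n$, and hence
\begin{equation}\label{eq:n}
n\ge\Gamma p^2/d\ge\Gamma p.
\end{equation}
Finally, $\varepsilon^2=d^3d_3\log d_3/(a(1-\gamma)^2n)$, so substitution gives
\begin{equation}\label{eq:eps}
pd\log d_3/n\le\varepsilon^2,\qquad p^2\nu^2s\le C_3\varepsilon^2.
\end{equation}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:dec}}
Put $g=-\nabla\cL(W^*)=\frac1n\sum_{t\le n}z_tX_t$ and
$\widehat\Sigma=\frac1n\sum_{t\le n}X_t\otimes X_t$. We begin with routine
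concentration.

\begin{lemma}[The exploration sample]\label{lem:design}
Under \eqref{eq:long}, with probability at least $1-\delta/2$:
\begin{itemize}
\item[(a)] $\|\nabla^2\cL(W^*+A)-H\|_\op\lesssim\sqrt{\log n/(np)}+p^{-3/2}\|A\|_F$
whenever $\|A\|_F\le p$;
\item[(b)] $\widehat\Sigma\succeq I/(2Mp)$;
\item[(c)] $\sum_j\|g^{(j)}\|_\op^2\lesssim dd_3/(np)$ and $\|g\|_F^2\lesssim1/n$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a $1/n$-net of the ball $\|A\|_F\le p$ with at most $(3pn)^p$ points. At each
point apply (F2) to $Y_t=\mu'(\ip{X_t}{W^*+A})^{1/2}X_t$, with
$u=p\log(3pn)+\log(8/\delta)$; this is allowed by \eqref{eq:n}. With probability
at least $1-\delta/4$, the Hessian is within $O(\sqrt{\log n/(np)})$ of its mean
on the net. Both are $K$-Lipschitz in $A$, so the same holds on the ball. The
mean differs from $H$ by at most
\[
K\sup_{\|B\|_F=1}\E\big[|\ip XA|\ip XB^2\big]\lesssim p^{-3/2}\|A\|_F,
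\]
by H\"older's inequality and Assumption \ref{a2}. This proves (a).

At $A=0$, (a) and \eqref{eq:n} give $\|\nabla^2\cL(W^*)-H\|_\op\le1/(2p)$. Since
$m\widehat\Sigma\preceq\nabla^2\cL\preceq M\widehat\Sigma$ and
$\|H\|_\op\lesssim1/p$, we obtain (b) and $\|\widehat\Sigma\|_\op\lesssim1/p$.

Given such actions, each block of $g$ satisfies (F3) with
$\kappa^2=\sigma_0^2\|\widehat\Sigma\|_\op/n\lesssim1/(np)$. By convexity,
$\E\exp(\sum_j\|g^{(j)}\|_\op^2/(16\kappa^2d_3))\le2\cdot9^d$. Markov's inequality
gives the first bound in (c), except with probability $\delta/4$. Multiplying it
by $\min\{d_1,d_2\}$ gives the second.
\end{proof}

The next lemma lets us treat $g$ as Gaussian.

\begin{lemma}[Gaussian replacement]\label{lem:clt}
Let $c\ge15$ and $n\ge cp$. Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d.\ centered
vectors in dimension $p$ with identity covariance, such that
$\E\ip\xi v^6\le c|v|^6$ for all $v$ and $\E e^{|\xi|^2/(cp)}\le2$. Put
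$S=n^{-1/2}\sum_t\xi_t$. For every $1$-Lipschitz function $F$,
\[
\log\E e^{F(S)}\le\E F(G)+1+C\,p\log n/\sqrt n,
\]
where $C$ depends only on $c$.
\end{lemma}

\begin{proof}
Let $\tau_t=n-t+cp\in[cp,2n]$ and
$u_t=\E\exp F\big((\xi_1+\dots+\xi_t+\sqrt{\tau_t}\,G)/\sqrt n\big)$.
Fix $t\ge1$, write $\tau=\tau_t$, and condition on $\xi_1,\dots,\xi_{t-1}$. Put
\[
f(y)=\exp F\big((\xi_1+\dots+\xi_{t-1}+\sqrt\tau\,y)/\sqrt n\big),\qquad
q_\xi(y)=\E e^{\ip\xi y/\sqrt\tau-|\xi|^2/(2\tau)}.
\]
Here $q_\xi$ is the density of $G+\xi/\sqrt\tau$ relative to the law of $G$. Let
$\zeta$ be another standard Gaussian vector; it also satisfies the hypotheses on
$\xi$. The conditional versions of $u_t$ and $u_{t-1}$ are $\E[fq_\xi]$ and
$\E[fq_\zeta]$, with all functions evaluated at $G$.

Denoting independent copies by primes, Gaussian integration gives
\[
\E(q_\xi-q_\zeta)^2
=\E\big[e^{\ip\xi{\xi'}/\tau}-2e^{\ip\xi\zeta/\tau}+e^{\ip\zeta{\zeta'}/\tau}\big].
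\]
Each of the three inner products $Y$ has $\E Y=0$, $\E Y^2=p$ and
$\E Y^6\lesssim p^3$. It also has $\E e^{2|Y|/\tau}\le4$, because
$2|\ip vw|\le|v|^2+|w|^2$. The Taylor terms of order at most two therefore
cancel. By Cauchy--Schwarz the remainders satisfy
$\E[|Y/\tau|^3e^{|Y|/\tau}]\lesssim p^{3/2}/\tau^3$, so
$\E(q_\xi-q_\zeta)^2\lesssim p^{3/2}/\tau^3$.

The function $\log f$ is $\sqrt{\tau/n}$-Lipschitz. With $\eta=\E\log f(G)$, (F1)
and Jensen's inequality give
\[
\E(f-e^\eta)^2\le e^{2\eta}(e^{2\tau/n}-1)\lesssim e^{2\eta}\tau/n,\qquad
\E[fq_\zeta]=\E f\big(\sqrt{1+1/\tau}\,G\big)\ge e^{\eta-1}.
\]
Since $\E q_\xi=\E q_\zeta=1$, Cauchy--Schwarz yields
\[
\E[fq_\xi]-\E[fq_\zeta]=\E[(f-e^\eta)(q_\xi-q_\zeta)]
\lesssim\frac{p^{3/4}}{\tau\sqrt n}\,\E[fq_\zeta].
\]
Remove the conditioning and multiply over $t$ to get
$\log(u_n/u_0)\lesssim p^{3/4}\log n/\sqrt n$. At the two ends, Jensen's
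inequality, (F1) and $\E|G|\le\sqrt p$ give
\[
\log u_n\ge\log\E e^{F(S)}-p\sqrt{c/n},\qquad
\log u_0\le\E F(G)+p\sqrt{c/n}+1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
Define
\[
\Psi(w)=\arg\min_A\Big\{\tfrac12\|A\|_H^2-\ip wA+\nu\|A\|_*\Big\},
\]
and set $D=\Psi(g)$, $\Delta=\widehat W-W^*$ and $E=\Delta-D$.

\medskip\noindent\emph{Step 1: Bound $D$ by symmetry.}
The map $\Psi$ is odd. Subtracting two optimality conditions and using
monotonicity of the subdifferential gives
$\|\Psi(w)-\Psi(w')\|_H^2\le\ip{w-w'}{\Psi(w)-\Psi(w')}$. By Assumption \ref{a3},
\begin{equation}\label{eq:lip}
\|\Psi(w)-\Psi(w')\|_F\le\sqrt p\,\|w-w'\|_{H^{-1}}.
\end{equation}
Thus $\Phi(y)=\sqrt{n/(\phi p)}\,\Psi(\sqrt{\phi/n}\,H^{1/2}y)$ is odd and
$1$-Lipschitz. In particular $\E\Phi(G)=0$, so by (F1) each block of $\Phi(G)$
satisfies (F3) with $\kappa=1$. Summing over blocks and using Jensen's inequality,
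\[
\E\|\Phi(G)\|_\op^2\le16\log(2d_39^d)\lesssim d\log d_3.
\]
The vectors $\xi_t=(\phi H)^{-1/2}z_tX_t$ are i.i.d.\ and centered, with identity
covariance. As $z_t$ is conditionally sub-Gaussian, they meet the moment
conditions of Lemma \ref{lem:clt} with a constant $c$: the first by Assumptions
\ref{a2} and \ref{a3}, and the second because $|\xi_t|^2\le pz_t^2/\phi$. Moreover
$D=\sqrt{\phi p/n}\,\Phi(S)$, and $p\log n/\sqrt n\le\sqrt d$ by \eqref{eq:n}.
Apply the lemma to $F=\|\Phi\|_\op$. By Markov's inequality and \eqref{eq:eps},
with probability at least $1-\delta/2$,
\[
\|D\|_\op\lesssim\sqrt{pd\log d_3/n}\le\varepsilon.
\]
From now on we work on the intersection $\Omega$ of this event with that of Lemma
\ref{lem:design}.

\medskip\noindent\emph{Step 2: Bound $E$ by strong convexity.}
There are subgradients $Z$ and $\widehat Z$ of the nuclear norm, at $D$ and
$\widehat W$ respectively, with $HD-g+\nu Z=0$ and
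$\nabla\cL(\widehat W)+\nu\widehat Z=0$. Hence
\[
\rho:=\nabla\cL(W^*+D)+\nu Z=\int_0^1\big[\nabla^2\cL(W^*+uD)-H\big]D\,du.
\]
By \eqref{eq:lip} and Lemma \ref{lem:design}(c),
$\|D\|_F\le p\|g\|_F\lesssim p/\sqrt n$; in particular $\|D\|_F\le p$. Lemma
\ref{lem:design}(a), \eqref{eq:n} and \eqref{eq:eps} now give
\[
p\|\rho\|_F\lesssim\sqrt{\frac{p\log n}n}\cdot\frac p{\sqrt n}
\le\sqrt{\frac{pd}n}\lesssim\varepsilon.
\]
The subgradient inequalities read $\ip ZE\le\|\Delta\|_*-\|D\|_*$ and
$-\ip{\widehat Z}E\le\|W^*+D\|_*-\|W^*+\Delta\|_*$. Add them and use the triangle
inequality, and then Mirsky's inequality with $\operatorname{rank}W^*=s$:
\[
\ip{Z-\widehat Z}E\le\|\Delta\|_*+\|W^*\|_*-\|W^*+\Delta\|_*
\le2\sum_{i\le s}\sigma_i(\Delta)\le2s\|D\|_\op+2\sqrt s\,\|E\|_F.
\]
Finally, $\nabla^2\cL\succeq m\widehat\Sigma\succeq mI/(2Mp)$ everywhere. Since
$p\nu\sqrt s\lesssim\varepsilon$ by \eqref{eq:eps},
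\begin{align*}
\frac m{2M}\|E\|_F^2&\le p\,\ip{\nabla\cL(\widehat W)-\nabla\cL(W^*+D)}E\\
&=p\nu\ip{Z-\widehat Z}E-p\ip\rho E
\lesssim\sqrt s\,\varepsilon^2+\varepsilon\|E\|_F.
\end{align*}
Therefore $\|E\|_F^2\lesssim\sqrt s\,\varepsilon^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We first bound the part of $W^*$ that the estimated subspaces miss.

\begin{proof}[Proof of Corollary \ref{cor:sub}]
Let $N(A)=(\sum_{i\le r}\sigma_i(A)^4)^{1/4}$. Fix $j$ and write $W=W^{*(j)}$. The
singular values of $P_j\widehat W^{(j)}$ are
$\sigma_{r+i}(\widehat W^{(j)})\le\sigma_i(\Delta^{(j)})$, so
\[
N(P_jW)\le N(P_j\widehat W^{(j)})+N(P_j\Delta^{(j)})\le2N(\Delta^{(j)}).
\]
The same bound holds for $WP_j'$. Both matrices have rank at most $r$, so $N$ is
their Schatten $4$-norm. With $W^+$ the pseudoinverse, we have
$P_jWP_j'=(P_jW)W^+(WP_j')$, and H\"older's inequality for Schatten norms gives
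\[
\|P_jWP_j'\|_F\le\frac4\omega N(\Delta^{(j)})^2
\le\frac8\omega\big(\sqrt r\,\|D\|_\op^2+\|E^{(j)}\|_F^2\big).
\]
Take the Euclidean norm over $j$, and use Theorem \ref{thm:dec} and
$\sqrt s\le1/\omega$:
\[
\|\Pi W^*\|_F\le\frac8\omega\big(\sqrt s\,\|D\|_\op^2+\|E\|_F^2\big)
\lesssim\frac{\sqrt s\,\varepsilon^2}\omega\le\frac Qn.\qedhere
\]
\end{proof}

For the second stage, apply Hadamard's determinant inequality in an orthonormal
basis adapted to $\Pi$. Use concavity of the logarithm on the $k$ coordinates of
$\ker\Pi$, and $\log(1+x)\le x$ on the others. For $t\ge n$ this gives
\begin{equation}\label{eq:det}
\log\frac{\det V_{t+1}}{\det V_{n+1}}\le\log\frac{\det V_{t+1}}{\det(\Lambda/m)}
\le k\log\Big(1+\frac{mt}{k\lambda}\Big)+\frac{mt}{\lambda_\perp}.
\end{equation}
Because $\Lambda$ depends on the exploration rewards, we start the usual
martingale argument only after round $n$.

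\begin{lemma}[Confidence radius]\label{lem:conf}
Assume \eqref{eq:long}, and condition on exploration data in $\Omega$. If $C_0$ is
large enough, then with probability at least $1-\delta$ we have
$M\|\widehat\theta_t-W^*\|_{V_t}\le\alpha_t$ for all $t>n$.
\end{lemma}

\begin{proof}
Let $U_t=\sum_{i<t}z_iX_i$. For each $\theta$, the process
$\exp(\ip\theta{U_t}/\sigma_0-\|\theta\|_{V_t}^2/2)$, $t>n$, is a positive
supermartingale. So is its Lebesgue integral over $\theta$, which is a constant
multiple of $(\det V_t)^{-1/2}\exp(\|U_t\|_{V_t^{-1}}^2/(2\sigma_0^2))$. By the
maximal inequality and \eqref{eq:det}, with probability at least $1-\delta$,
\[
\|U_t\|_{V_t^{-1}}^2\le\sigma_0^2\beta_t+J\quad\text{for all }t>n,
\qquad J:=\|ng\|_{V_{n+1}^{-1}}^2.
\]
Lemma \ref{lem:design}(b) gives
$V_{n+1}\succeq\frac n{2Mp}(I-\Pi)+\frac T{k\iota}\Pi$. Each block of $g-\Pi g$ is
the orthogonal sum of $(I-P_j)g^{(j)}$ and $P_jg^{(j)}(I-P_j')$, which have rank
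at most $r$. By Lemma \ref{lem:design}(c), \eqref{eq:long} and
$\iota\lesssim\log(2T)$,
\[
J\le4Mpnr\sum_j\|g^{(j)}\|_\op^2+\frac{k\iota n^2}T\|g\|_F^2
\lesssim rdd_3+\frac{k\iota n}T\lesssim k.
\]
By \eqref{eq:Q}, $t/k\ge n/k\ge\sqrt T$, so $\beta_t\gtrsim k\iota$ and
\[
\sigma_0\sqrt{m\lambda_\perp\beta_t}\,B_\perp\gtrsim\sqrt T\,B_\perp
\ge C_0\sqrt Q/2\ge C_0k/2.
\]
For large $C_0$ the left side exceeds $J$, and Corollary \ref{cor:sub} gives
$\|\Pi W^*\|_F\le B_\perp/2$. Consequently
\begin{align*}
\|U_t\|_{V_t^{-1}}&\le\sigma_0\sqrt{\beta_t}+\tfrac12\sqrt{m\lambda_\perp}\,B_\perp,\\
\|\Lambda W^*\|_{V_t^{-1}}&\le\sqrt m\,\|W^*\|_\Lambda
\le\sqrt{m\lambda}+\tfrac12\sqrt{m\lambda_\perp}\,B_\perp.
\end{align*}
Pairing \eqref{eq:mle} with $\widehat\theta_t-W^*$ and using $\mu'\ge m$ gives
$m\|\widehat\theta_t-W^*\|_{V_t}^2\le\ip{U_t-\Lambda W^*}{\widehat\theta_t-W^*}$.
The claim follows by Cauchy--Schwarz.
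\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each round costs at most $2M$, and $n\le2\sqrt{QT}$. If \eqref{eq:long} fails,
then $R_T\le2M\Gamma n$ and we are done.

Otherwise, the conclusion of Lemma \ref{lem:conf} holds with probability at least
$1-2\delta$. It implies
$|\mu(\ip X{\widehat\theta_t})-\mu(\ip X{W^*})|\le\alpha_t\|X\|_{V_t^{-1}}$ for
every arm $X$. By \eqref{eq:ucb}, round $t>n$ therefore costs at most
$2(M+\alpha_T)\min\{1,\|X_t\|_{V_t^{-1}}\}$. Since
$\det V_{t+1}=(1+\|X_t\|_{V_t^{-1}}^2)\det V_t$ and $\min\{1,x\}\le2\log(1+x)$,
inequality \eqref{eq:det} gives
\[
\sum_{t=n+1}^T\min\{1,\|X_t\|_{V_t^{-1}}^2\}\le4k\iota.
\]
By Cauchy--Schwarz and \eqref{eq:Q},
\[
R_T\le2Mn+4(M+\alpha_T)\sqrt{k\iota T}
\lesssim n+k\sqrt T\log(2T)+TB_\perp\lesssim\sqrt{QT}\log(2T).\qedhere
\]
\end{proof}
\end{document}
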